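\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\moved}{\textsf{moved}}
\newcommand{\stuck}{\textsf{stuck}}

\title{Optimal Sample Exponents and a Trade-off Between Levels\\ in Regular Stochastic Bilevel Optimization\\ with a Fixed Number of Lower-level Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic bilevel optimization consumes upper-level and lower-level samples, and it has been asked whether both can be saved at once when the lower level is constrained. We determine all attainable pairs of dimension-free sample exponents for finding an $(\epsilon,\epsilon)$-Goldstein stationary point of the hyper-objective. The lower level is strongly convex and has a fixed number $p\ge1$ of known convex constraints, which may be nonlinear and coupled. We assume Lipschitz lower-level Hessians, averaged Lipschitz lower-level stochastic gradients, bounded multipliers and uniform linear independence, but not strict complementarity. Let $b_p=\max\{4,5-4/(p+2)\}$. If the upper-level stochastic gradients are also averaged Lipschitz, one Hessian-free method uses $\tO(\epsilon^{-3})$ upper-level and $\tO(\epsilon^{-b_p})$ lower-level gradient evaluations, and both counts are optimal up to logarithms. If they only have bounded variance, the exponents $(a,b)$ are attainable exactly when $a\ge4$, $b\ge b_p$ and $2a+pb\ge5p+6$. In that case a method optimal at both levels exists if and only if $p\le2$. Our method solves the lower level too coarsely to locate the kinks of the hyper-objective and searches over the $p$ numbers that it has not resolved.
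\end{abstract}

\section{Introduction}
This paper concerns stochastic bilevel optimization with lower-level constraints (stochastic LC-BLO). Given $x\in\R^m$, the lower level computes
\begin{equation}\label{eq:LL}
y^*(x)=\arg\min_{y\in\R^n}\ G(x,y)=\E_\xi[g(x,y;\xi)]\quad\text{s.t.}\quad H_i(x,y)\le0,\quad i=1,\dots,p,
\end{equation}
and the upper level solves
\begin{equation}\label{eq:BLO}
\min_{x\in\R^m}\ \Phi(x)=F(x,y^*(x)),\qquad F(x,y)=\E_\zeta[f(x,y;\zeta)].
\end{equation}
The constraints are known, while $F$ and $G$ are accessed through stochastic gradients. We write $N_f$ and $N_g$ for the numbers of evaluations of $\nabla f$ and $\nabla g$, and call each evaluation a sample. The hyper-objective $\Phi$ can have kinks where the active set changes. Throughout, $\epsilon$ bounds a gradient norm and not its square.

Value function methods for deterministic LC-BLO were developed in \cite{yao,jiang}. Nie, Li and Wen \cite{nie} treated the stochastic problem with nonlinear constraints through an augmented Lagrangian value function. For fixed penalty parameters, their variance reduced method improves the dependence of $N_f$ on $\epsilon$ and worsens that of $N_g$. They asked whether variance reduction can lower both counts together. That question is our starting point.

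Other work gives upper bounds for particular formulations. For a constraint set independent of $x$, Kwon et al.\ \cite{kwon} reach a stationary point of a penalty function with $\tO(\epsilon^{-5})$ samples using variance reduction. Shen et al.\ \cite{shen} give stochastic guarantees for KKT-type criteria. For linear constraints, Kornowski et al.\ \cite{kornowski} study $(\delta,\epsilon)$-Goldstein stationarity of $\Phi$ with exact gradients, and Phan and Wang \cite{phan} report $\tO(\delta^{-1}\epsilon^{-5})$ samples with noisy ones. The exponent $5$ also appears for a nonsmooth convex function of a smooth expectation, where Zhang and Xiao \cite{zhang} use $O(\epsilon^{-5})$ sampled values and $O(\epsilon^{-3})$ sampled Jacobians. Recent sharp bounds for stochastic first-order bilevel optimization \cite{gu,pan} concern unconstrained lower levels.

There is a simple reason to expect $\epsilon^{-5}$. A step of length $\epsilon$ decreases $\Phi$ by about $\epsilon^2$. To choose such a step near a kink, one needs the lower-level slacks and multipliers to accuracy $\epsilon^2$. Maintaining this accuracy costs $\epsilon^{-4}$ samples per unit of path length, even with variance reduction, and the path can have length $\epsilon^{-1}$.

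We show that this accuracy need not be maintained. If it is relaxed by a factor $k$, only about $k^p$ essentially different local models remain possible, whatever $m$ and $n$ are. Testing one of them costs $\epsilon^{-2}$ samples. With a suitable organization of the tests, each is needed about once per unit of path length. The lower-level cost becomes
\[
\epsilon^{-1}\big(\epsilon^{-4}k^{-2}+\epsilon^{-2}k^p\big).
\]
The tests also use upper-level gradients, and this links the two sample counts.

\subsection{Main contribution}
The results below hold for fixed $p\ge1$ under Assumptions~\ref{as:smooth}--\ref{as:oracle}. Put
\[
\bar p=\max\{p,2\},\qquad b_p=5-\frac4{\bar p+2}.
\]

\noindent 1. We give a Hessian-free method that uses $\tO(\epsilon^{-b_p})$ lower-level samples and returns a point within $\epsilon$ of one where $\Phi$ has a Fr\'echet subgradient of norm at most $\epsilon$ (Theorem~\ref{thm:upper}). With an averaged Lipschitz upper-level oracle (Assumption~\ref{as:VR}), it uses only $\tO(\epsilon^{-3})$ upper-level samples at the same time.

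\noindent 2. We prove matching lower bounds for all randomized algorithms with dimension-free budgets (Theorem~\ref{thm:lower}). They hold for the weaker Goldstein criterion and for the constraints $y_i\ge0$, $i\le p$. The optimal lower-level exponent is therefore $4,4,\frac{21}5,\frac{13}3,\dots$ for $p=1,2,3,4,\dots$, and it tends to $5$.

\noindent 3. Without Assumption~\ref{as:VR}, we determine the Pareto frontier of the two exponents (Corollary~\ref{cor:region}). For $p\ge3$ it is the segment from $(4,5-2/p)$ to $(b_p,b_p)$. Along it, no algorithm can save upper-level samples without spending more lower-level samples.

Our setting differs from that of \cite{nie}. We require Lipschitz lower-level Hessians, have no additional compact constraint sets, and measure stationarity of $\Phi$ itself. Table~\ref{tab} should be read with such differences in mind. Our constants may grow exponentially with $p$.

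\begin{table}[ht]
\centering\small
\caption{Sample counts up to logarithms. ``Avg.'' lists the levels whose oracles must be averaged Lipschitz. Criteria and other assumptions differ between rows. The first row uses the penalties that \cite{nie} prescribe for approximating the bilevel problem.}\label{tab}
\begin{tabular}{l|l|l|l|l}
\hline
Method & Constraints & Criterion & Avg. & $(N_f,N_g)$\\\hline\hline
SALVF \cite{nie} & convex, coupled & penalty & none & $(\epsilon^{-10},\epsilon^{-14})$\\
Kwon et al.\ \cite{kwon} & fixed convex set & penalty & both & $\epsilon^{-5}$ in total\\
F2CSA \cite{phan} & linear, coupled & Goldstein & none & $\epsilon^{-6}$ in total\\\hline
\textbf{MOS} & $p$ convex, coupled & Fr\'echet & lower & $(\epsilon^{-4},\epsilon^{-5+2/\bar p})$ to $(\epsilon^{-b_p},\epsilon^{-b_p})$\\
\textbf{MOS-VR} & $p$ convex, coupled & Fr\'echet & both & $(\epsilon^{-3},\epsilon^{-b_p})$\\\hline
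\end{tabular}
\end{table}

\subsection{Notation}
Norms are Euclidean or operator norms unless marked otherwise. For a vector $\theta$, put $\theta_+=\max\{\theta,0\}$ and $\theta_-=\max\{-\theta,0\}$ componentwise. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $p$ and on the constant $M$ of Section~\ref{sec:assumptions}. We take $\epsilon$ sufficiently small in terms of $M$ and $p$. The symbol $\tO$ also hides powers of $\log(1/\epsilon)$ and of $\log(1/\delta)$, where from now on $\delta$ is a failure probability.

We call $x$ \emph{Fr\'echet $\epsilon$-stationary} if $\Phi$ has a Fr\'echet subgradient of norm at most $\epsilon$ at some $\hat x$ with $\|\hat x-x\|\le\epsilon$. We call $x$ \emph{Goldstein $\epsilon$-stationary} if the convex hull of the Clarke subgradients at all points within $\epsilon$ of $x$ contains a vector of norm at most $\epsilon$. The first property implies the second.

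\section{Multiscale offset search method}

\subsection{Perturbed lower-level reformulation}
A \emph{state} is a triple $\sigma=(x,y,\theta)\in\R^m\times\R^n\times\R^p$. Here $\theta_+$ represents the multipliers and $\theta_-$ the slacks. The \emph{perturbation} of a state is the value of Kojima's map \cite{kojima},
\[
R(\sigma)=\big(\nabla_yG(x,y)+\nabla_yH(x,y)^\top\theta_+,\ H(x,y)+\theta_-\big).
\]
The equation $R(\sigma)=\pi=(v,e)$ is the KKT system of
\begin{equation}\label{eq:pert}
\min_y\ G(x,y)-v^\top y\quad\text{s.t.}\quad H(x,y)\le e.
\end{equation}
Thus every state solves some perturbed problem exactly. An algorithm knows $e$, but it can only estimate $v$. Denote the solution of \eqref{eq:pert} by $y(x,\pi)$, and set $\Phi_\pi(x)=F(x,y(x,\pi))$.

At a state, let $\mathcal L=G+\theta_+^\top H$ and
\[
A=\nabla^2_{yy}\mathcal L,\quad B=\nabla^2_{yx}\mathcal L\in\R^{n\times m},\quad D=\nabla_yH\in\R^{p\times n},\quad E=\nabla_xH\in\R^{p\times m},\quad W=DA^{-1}.
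\]
We define the \emph{offset} of the state as
\[
\Delta(\sigma)=e-Wv\in\R^p.
\]
Lemma~\ref{lem:offset} shows that $\Phi_\pi$ and $\Phi$ have nearly the same local increments when the offset is small. An unknown error $v\in\R^n$ can therefore be compensated by guessing the $p$ numbers $e$.

\subsection{Search over offsets}
Fix a step radius $r$. We use four subroutines, which are implemented in Appendix~\ref{app:inner}. In their descriptions, $R(\sigma)=\pi=(v,e)$ and $x$ is the upper variable of $\sigma$.
\begin{itemize}
\item $\textsc{Solve}(x,\alpha)$ returns a state at $x$ with perturbation $(v',0)$, where $\|v'\|\le\alpha$.
\item $\textsc{Transport}(\sigma,x',h,\alpha)$ returns a state at $x'$ with perturbation $(v',e+h)$, where $\|v'-v\|\le\alpha$.
\item $\textsc{Offset}(\sigma,\alpha)$ estimates $\Delta(\sigma)$ with error at most $C(\alpha+r\|v\|)$.
\item $\textsc{Model}(\sigma)$ is given an estimate of $\nabla F(x,y)$ with error at most $r$. It returns a step $d$ with $\|d\|\le r$ and a number $\hat\mu$ such that, for a constant $C_1$,
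\begin{equation}\label{eq:model}
\Phi_\pi(x+d)-\Phi_\pi(x)-C_1r^2\ \le\ \hat\mu\ \le\ \min_{\|d'\|\le r}\Phi_\pi(x+d')-\Phi_\pi(x)+C_1r^2.
\end{equation}
\end{itemize}
The last subroutine is a piecewise linear trust-region step in the tradition of \cite{scholtes,marcotte}. The new part of the method is the recursion built on it.

Choose $\kappa\in[1/\bar p,1/2]$ and a small constant $c_*>0$. For $0\le j\le J$ set
\begin{equation}\label{eq:par}
\Lambda=2^{1/\kappa},\qquad J=\lfloor\kappa\log_2(1/r)\rfloor,\qquad
a_j=\Big(2-\frac jJ\Big)\frac{c_*2^jr^2}{J},\qquad \alpha_j=\frac{c_*^22^jr^2}{J^2}.
\end{equation}
A call of Algorithm~\ref{alg:search} at scale $j$ works under the hypothesis $\|\Delta(\sigma)\|_\infty\le a_j$. It splits this cube into $2^p$ parts and follows each part until that part gets stuck. Changing parts changes the objective by $O(a_j)$, which takes about $2^j$ steps to recover. A call that makes fewer steps therefore discards them.

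\begin{algorithm}[ht]
\caption{$(x',s,\mathrm{flag})=\textsc{Search}(j,\sigma)$}\label{alg:search}
\begin{algorithmic}[1]
\State Let $x$ be the upper variable of $\sigma$.
\If{$j=0$}
\State $(d,\hat\mu)\gets\textsc{Model}(\sigma)$.
\State \Return $(x+d,1,\moved)$ if $\hat\mu\le-(C_1+3)r^2$, and $(x,0,\stuck)$ otherwise.
\EndIf
\State $x'\gets x$, $s\gets0$.
\For{$\varsigma\in\{-1,1\}^p$}
\Repeat
\State $\sigma'\gets\textsc{Transport}(\sigma,x',a_j\varsigma/2,\alpha_j)$.
\State $(x',s',\mathrm{flag})\gets\textsc{Search}(j-1,\sigma')$, and $s\gets s+s'$.
\State If $s\ge\Lambda^j$, \Return $(x',s,\moved)$.
\Until{$\mathrm{flag}=\stuck$}
\State Record the last child call as the \emph{witness} for $\varsigma$.
\EndFor
\State \Return $(x',s,\stuck)$ if $s\ge2^j$. Otherwise discard the steps and \Return $(x,0,\stuck)$.
\end{algorithmic}
\end{algorithm}

A single stuck call says little about $\Phi$, since its hypothesis may be false. If the call at the top scale is stuck, however, a true hypothesis has been stuck at every scale. Algorithm~\ref{alg:main} then finds these hypotheses with $O(J)$ accurate measurements.

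\begin{algorithm}[ht]
\caption{Multiscale offset search (MOS)}\label{alg:main}
\begin{algorithmic}[1]
\State $x\gets0$.
\Repeat\ (one \emph{epoch})
\State $\sigma\gets\textsc{Solve}(x,\alpha_J)$, and $(x,s,\mathrm{flag})\gets\textsc{Search}(J,\sigma)$.
\Until{$\mathrm{flag}=\stuck$}
\State Select the last call at scale $J$.
\For{$j=J,\dots,1$}
\State Apply $\textsc{Offset}(\cdot,\alpha_j)$ to the input states of the $2^p$ witnesses of the selected call.
\State Select the witness whose estimate has the smallest $\|\cdot\|_\infty$ norm.
\EndFor
\State Output the upper variable of the input state of the selected call.
\end{algorithmic}
\end{algorithm}

\subsection{Variance reduced MOS method}
MOS estimates $\nabla F$ afresh before each call of \textsc{Model}. MOS-VR instead attaches an estimate of $\nabla F(x,y)$ to each state. After \textsc{Solve} it computes this estimate to accuracy $r/(J+1)$. After \textsc{Transport} it estimates $\nabla F(x',y')-\nabla F(x,y)$ to the same accuracy, using a common $\zeta$ at the two points, and adds the result to the estimate attached to $\sigma$. The error at scale $0$ is then at most $r$. This is the difference estimator of \cite{sarah,spider}, applied along the recursion tree.

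\section{Theoretical analysis}

\subsection{Basic assumptions}\label{sec:assumptions}
One constant $M\ge2$ bounds all the data.

\begin{assumption}[Smoothness]\label{as:smooth}
The maps $\nabla F,\nabla G,\nabla H_i,\nabla^2G,\nabla^2H_i$ are $M$-Lipschitz. Moreover $\|\nabla_yF\|\le M$ and $\|\nabla H_i\|\le M$.
\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
For each $x$, $G(x,\cdot)$ is $1/M$-strongly convex and each $H_i(x,\cdot)$ is convex.
\end{assumption}

\begin{assumption}[Regularity and initialization]\label{as:LICQ}
For each $x$, problem \eqref{eq:LL} has a KKT pair $(y^*(x),\lambda^*(x))$ with $\|\lambda^*(x)\|\le M$. Let $I(x)=\{i:H_i(x,y^*(x))\ge-1/M\}$. Then $\|\nabla_yH(x,y^*(x))^\top\lambda\|\ge\|\lambda\|/M$ for all $\lambda$ supported on $I(x)$. Finally, $\|y^*(0)\|\le M$ and $\Phi(0)-\inf\Phi\le M$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:oracle}
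The gradients $\nabla f$ and $\nabla g$ are unbiased and have variance at most $M^2$. For all $u,u'\in\R^{m+n}$, $\E\|\nabla g(u;\xi)-\nabla g(u';\xi)\|^2\le M^2\|u-u'\|^2$.
\end{assumption}

The next assumption is used only where stated.

\begin{assumption}[Averaged Lipschitz upper level]\label{as:VR}
For all $u,u'$, $\E\|\nabla f(u;\zeta)-\nabla f(u';\zeta)\|^2\le M^2\|u-u'\|^2$.
\end{assumption}

An algorithm has access to two independent i.i.d.\ sequences of unobserved seeds, one for $\zeta$ and one for $\xi$. A query names a level, a point and the index of a seed, and receives the corresponding stochastic gradient. The lower bounds allow unlimited reuse of seeds, whereas our methods use each seed at most twice. We count queries only. In particular, projections onto the known sets $\{y:H(x,y)\le e\}$ and explicitly given convex programs are solved exactly and are not charged.

\subsection{Accuracy of the reformulation}
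The first lemma is a uniform version of classical strong stability \cite{kojima,robinson}.

\begin{lemma}\label{lem:stable}
Under Assumptions~\ref{as:smooth}--\ref{as:LICQ} there are $c_0,C_0>0$ such that, for all $x$ and $\|\pi\|\le c_0$, the equation $R(x,y,\theta)=\pi$ has a unique solution $(y(x,\pi),\theta(x,\pi))$. This solution is $C_0$-Lipschitz in $(x,\pi)$ and satisfies $\|\theta_+\|\le C_0$. In particular, $|\Phi_\pi(x)-\Phi_{\pi'}(x)|\le C\|\pi-\pi'\|$ for $\|\pi\|,\|\pi'\|\le c_0$.
\end{lemma}

\begin{lemma}\label{lem:offset}
Under the same assumptions, let $r$ be small and let $\sigma$ be a state at $x$ whose perturbation satisfies $\|\pi\|\le r$. For all $\|d\|\le r$,
\[
\big|[\Phi_\pi(x+d)-\Phi_\pi(x)]-[\Phi(x+d)-\Phi(x)]\big|\le C\big(\|\Delta(\sigma)\|+r^2\big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reform}.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
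Suppose Assumptions~\ref{as:smooth}--\ref{as:oracle} hold. Let $\kappa\in[1/\bar p,1/2]$, and take $r=c\epsilon$ with $c$ and $c_*$ sufficiently small. With probability at least $1-\delta$, MOS returns a Fr\'echet $\epsilon$-stationary point using
\[
N_f=\tO(\epsilon^{-3-\bar p\kappa}),\qquad N_g=\tO(\epsilon^{-5+2\kappa}+\epsilon^{-3-\bar p\kappa}).
\]
If Assumption~\ref{as:VR} also holds, MOS-VR has the same guarantee and the same bound on $N_g$, with
\[
N_f=\tO(\epsilon^{-3}+\epsilon^{-1-\bar p\kappa}).
\]
The bounds do not depend on $m$ or $n$.
\end{theorem}

The proof is in Appendix~\ref{app:outer}. It shows that the output is an approximate minimizer over a ball:
\begin{equation}\label{eq:cert}
\Phi(x+d)\ge\Phi(x)-C_2r^2\qquad\text{for all }\|d\|\le r.
\end{equation}

\subsection{Lower bounds and the optimal exponents}

\begin{theorem}\label{thm:lower}
For each $p\ge1$ there is $M_p$ such that the following holds for $M\ge M_p$ and small $\epsilon$. Suppose a randomized algorithm makes at most $N_f$ upper-level and $N_g$ lower-level queries. Suppose it returns a Goldstein $\epsilon$-stationary point with probability at least $2/3$ on every problem with $p$ constraints, in every dimension, that satisfies Assumptions~\ref{as:smooth}--\ref{as:VR}. Then
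\begin{equation}\label{eq:low1}
N_f\ge c\epsilon^{-3},\qquad N_g\ge c\epsilon^{-b_p}.
\end{equation}
If it has this guarantee on the larger class given by Assumptions~\ref{as:smooth}--\ref{as:oracle}, then in addition
\begin{equation}\label{eq:low2}
N_f\ge c\epsilon^{-4},\qquad N_f\,N_g^{p/2}\ge c\epsilon^{-3-5p/2}.
\end{equation}
\end{theorem}

The two bounds on $N_f$ alone are the single-level bounds of Arjevani et al.\ \cite{arjevani}. The bounds that depend on $p$ are the new part. Their proof, in Appendix~\ref{app:lower}, places about $1/\epsilon$ gates along the chain function of Carmon et al.\ \cite{carmon}. Each gate opens only near a hidden point of $\R^p$. The same $p$ constraints steer the hyper-objective toward all of these points, but an algorithm sees their positions only through lower-level noise.

Call $(a,b)$ \emph{attainable} if some algorithm succeeds with probability $2/3$ on the whole class with $N_f=\tO(\epsilon^{-a})$ and $N_g=\tO(\epsilon^{-b})$.

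\begin{corollary}\label{cor:region}
Fix $p\ge1$ and $M\ge M_p$. The following hold for both the Fr\'echet and the Goldstein criterion.

\noindent 1. Under Assumptions~\ref{as:smooth}--\ref{as:VR}, $(a,b)$ is attainable if and only if $a\ge3$ and $b\ge b_p$.

\noindent 2. Under Assumptions~\ref{as:smooth}--\ref{as:oracle}, $(a,b)$ is attainable if and only if
\[
a\ge4,\qquad b\ge b_p,\qquad 2a+pb\ge5p+6.
\]
The individually optimal exponents $4$ and $b_p$ are attainable together if and only if $p\le2$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:lower}. For part 1, take $\kappa=2/(\bar p+2)$ in Theorem~\ref{thm:upper}. Then $5-2\kappa=3+\bar p\kappa=b_p$ and $1+\bar p\kappa<3$.

For part 2, each $\kappa\in[1/\bar p,2/(\bar p+2)]$ attains $(3+\bar p\kappa,5-2\kappa)$. If $p\le2$, this is the corner $(4,4)$ of the stated region. If $p\ge3$, these points fill the part of the line $2a+pb=5p+6$ between $a=4$ and $b=b_p$, and every pair in the region dominates one of them. In that case $a=4$ forces $b\ge5-2/p>b_p$.
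\end{proof}

\section{Conclusion}
For regular stochastic LC-BLO with a fixed number of constraints and an averaged Lipschitz lower-level oracle, we have determined which pairs of sample exponents are possible. When variance reduction is available at the upper level too, one method is optimal at both levels. Otherwise three constraints already force a trade-off. We have not determined the dependence on $M$, the complexity when $p$ grows with $1/\epsilon$, or the exponents for the smaller class in which the sampled Hessians are also averaged Lipschitz.

\appendix

\section{Analysis on the reformulation}\label{app:reform}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
\emph{Existence and bounded multipliers.} By Assumption~\ref{as:LICQ} there is $u$ with $\|u\|\le M\sqrt p$ and $\nabla_yH_i(x,y^*(x))^\top u=-1$ for $i\in I(x)$. For a small constant $t$, the point $\bar y=y^*(x)+tu$ satisfies $H_i(x,\bar y)\le-t/2$ for all $i$. If $c_0\le t/4$, problem \eqref{eq:pert} therefore satisfies Slater's condition and has a KKT pair $(y,\lambda)$. Its KKT pairs correspond to the solutions of $R=\pi$ through $\theta=\lambda+H(x,y)-e$.

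Let $\tilde G$ be the objective of \eqref{eq:pert}. The KKT conditions at $y^*(x)$ give $\|\nabla_yG(x,y^*(x))\|\le C$, so $\|\nabla\tilde G(\bar y)\|\le C$. Since $y$ minimizes the Lagrangian and $\tilde G$ is strongly convex,
\[
\tfrac t4\|\lambda\|_1\le\tilde G(\bar y)-\tilde G(y)\le\tfrac M2\|\nabla\tilde G(\bar y)\|^2\le C.
\]

\emph{Lipschitz continuity.} Take solutions $(y,\theta)$ and $(y',\theta')$ for $(x,\pi)$ and $(x',\pi')$, with multipliers $\lambda,\lambda'$. Put $\eta=\|x-x'\|+\|\pi-\pi'\|$ and suppose $\eta\le c_0$. Then $\|R(x,y',\theta')-\pi\|\le C\eta$. The equation $R(x,y,\theta)=(v,e)$ implies that $(v,-e)$ is a value at $(y,\lambda)$ of the saddle operator of $G(x,y)+\lambda^\top H(x,y)$ on $\R^n\times\R^p_+$. This operator is monotone, and strongly so in $y$. Hence
\begin{equation}\label{eq:mono}
\|y-y'\|^2\le C\eta\,(\|y-y'\|+\|\lambda-\lambda'\|).
\end{equation}
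As the multipliers are bounded, $\|y-y'\|\le C\sqrt{c_0}$. Comparing with $(x,0)$ gives $\|y-y^*(x)\|\le C\sqrt{c_0}$ in the same way. For small $c_0$, both $\lambda$ and $\lambda'$ are therefore supported on $I(x)$, and the linear independence bound holds at $(x,y)$ with constant $1/(2M)$. Subtracting the two stationarity equations yields $\|\lambda-\lambda'\|\le C(\|y-y'\|+\eta)$. With \eqref{eq:mono} and the formula for $\theta$, this gives $\|y-y'\|+\|\theta-\theta'\|\le C\eta$.

The case $\eta=0$ proves uniqueness. Subdividing segments removes the restriction $\eta\le c_0$. The last claim follows from $\|\nabla_yF\|\le M$.
\end{proof}

We record a Taylor expansion. If $\|\theta_+\|\le C_0$ and $\|(d,u,\theta'-\theta)\|=O(r)$, Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:taylor}
R(x+d,y+u,\theta')-R(x,y,\theta)=
\begin{pmatrix}Au+Bd+D^\top(\theta'_+-\theta_+)\\ Ed+Du+\theta'_--\theta_-\end{pmatrix}+O(r^2).
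\end{equation}
The kinks are kept exactly in this formula, so it needs no strict complementarity. On states with $\|\theta_+\|\le C_0$ we have $A\succeq I/M$, and $A,B,D,E,W$ are bounded and Lipschitz.

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
Evaluate $A,D,W$ at $\sigma$ and put $u=A^{-1}v=O(r)$. Let $x'$ be $x$ or $x+d$. By Lemma~\ref{lem:stable}, the unperturbed state at $x'$ is within $O(r)$ of $\sigma$. Applying \eqref{eq:taylor} at that state gives
\[
R(x',y^*(x')+u,\theta(x',0))=(Au,Du)+O(r^2)=\pi-(0,\Delta(\sigma))+O(r^2).
\]
By Lemma~\ref{lem:stable} again, $y(x',\pi)=y^*(x')+u+O(\|\Delta(\sigma)\|+r^2)$. Consequently
\[
\Phi_\pi(x')=\Phi(x')+\nabla_yF(x,y^*(x))^\top u+O(\|\Delta(\sigma)\|+r^2).
\]
The middle term is the same for both choices of $x'$ and cancels in the difference.
\end{proof}

\section{Analysis on the inner loop}\label{app:inner}
All means are estimated by the geometric median of means \cite{minsker}. For a Euclidean random vector of variance at most $V$, this estimator has error at most $\alpha$ with probability $1-\delta'$, using $O((1+V/\alpha^2)\log(2/\delta'))$ independent copies in any dimension. Each estimate uses fresh seeds. In this section and the next we assume that every estimate meets its tolerance. Failures are accounted for at the end of Appendix~\ref{app:outer}.

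\begin{lemma}\label{lem:sub}
Let $r$ be small and $r^3\le\alpha\le r$. Suppose $\|\pi\|,\|h\|\le r$ and $\|x\|,\|x'\|=O(1/r)$. The four subroutines can be implemented with the following numbers of lower-level samples:
\[
\textsc{Solve},\ \textsc{Offset}:\ \tO(\alpha^{-2}),\qquad
\textsc{Transport}:\ \tO\Big(1+\frac{\|x'-x\|^2+\|h\|^2}{\alpha^2}\Big),\qquad
\textsc{Model}:\ \tO(r^{-2}).
\]
\end{lemma}

\begin{proof}
\emph{Transport.} Put $\eta=\|x'-x\|+\|h\|$ and $y^+=y(x',(v,e+h))$, so that $\|y^+-y\|\le C\eta$. The objective of the target problem has gradient
\[
\Gamma(y')=\nabla_yG(x',y')-v=[\nabla_yG(x',y')-\nabla_yG(x,y)]-\nabla_yH(x,y)^\top\theta_+.
\]
The last term is known. The bracket has an unbiased two-point estimator with variance at most $M^2\|(x',y')-(x,y)\|^2$. Start from $y_0=y$ and iterate
\[
y_{t+1}=\mathrm{Proj}_{\{H(x',\cdot)\le e+h\}}\big(y_t-\hat\Gamma_t/M\big),\qquad\|\hat\Gamma_t-\Gamma(y_t)\|\le c\alpha.
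\]
Then $\|y_{t+1}-y^+\|\le(1-M^{-2})\|y_t-y^+\|+c\alpha/M$. All iterates stay within $C(\eta+\alpha)$ of $y$, so each costs $\tO(1+\eta^2/\alpha^2)$ samples. After $O(\log(1/r))$ iterations, $y_t$ and $y_{t+1}$ are within $2Mc\alpha$ of $y^+$.

By Slater's condition, the last projection has a complementary multiplier $\lambda'\ge0$ with
\[
M(y_{t+1}-y_t)+\hat\Gamma_t+\nabla_yH(x',y_{t+1})^\top\lambda'=0.
\]
Return $(x',y_{t+1},\lambda'+H(x',y_{t+1})-e-h)$. Its perturbation is $(v',e+h)$, with $\|v'-v\|\le2M\|y_{t+1}-y_t\|+c\alpha$. This is at most $\alpha$ when $c$ is small.

\emph{Solve.} Run the same iteration from $y_0=0$ for the unperturbed problem, estimating $\nabla_yG$ directly. The initial distance is $O(1/r)$, so $O(\log(1/r))$ iterations suffice.

\emph{Linear systems.} For bounded $w$,
\[
r^{-1}[\nabla\mathcal L(x,y+rw)-\nabla\mathcal L(x,y)]=(B^\top w,Aw)+O(r).
\]
The two-point estimator of the left side has variance $O(1)$. Thus $\tO(r^{-2})$ samples give $Aw$ and $B^\top w$ to accuracy $O(r)$. For bounded $b$, iterate $w\gets w-c(Aw-b)$ from zero with these estimates. This is a contraction with errors $O(r)$, and its iterates stay bounded by induction. After $O(\log(1/r))$ steps it gives $A^{-1}b$ and $B^\top A^{-1}b$ to accuracy $O(r)$. Taking $b=\nabla_yH_i$ for $i\le p$ gives $W$ and $WB$ to accuracy $O(r)$.

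\emph{Offset.} Estimate $v$ to accuracy $\alpha$ and return $e-\hat W\hat v$.

\emph{Model.} For $\|d\|\le r$ and $\|\theta'-\theta\|\le C_0r$, define
\[
u=-A^{-1}\big(Bd+D^\top(\theta'_+-\theta_+)\big),\qquad
q=Ed+Du+\theta'_--\theta_-,\qquad
\mu=\nabla_xF^\top d+\nabla_yF^\top u,
\]
with $\nabla F$ evaluated at $(x,y)$. Both $q$ and $\mu$ are linear in $(d,\theta'_+-\theta_+,\theta'_--\theta_-)$. Their coefficients are obtained to accuracy $O(r)$ from the linear systems above and one more, in which $b$ is the given estimate of $\nabla_yF$. This yields explicit functions $\hat q,\hat\mu$ that are uniformly within $O(r^2)$ of $q,\mu$.

For $\theta'=\theta(x+d,\pi)$, expansion \eqref{eq:taylor} shows first that $y(x+d,\pi)-y=u+O(r^2)$ and then that $q=O(r^2)$. Choose a constant $C'$ such that this $\theta'$ satisfies $\|\hat q\|\le C'r^2$ for every $\|d\|\le r$. Return the optimal $d$ and the optimal value of
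\begin{equation}\label{eq:sub}
\min_{d,\theta'}\ \hat\mu\quad\text{s.t.}\quad\|d\|\le r,\quad\|\theta'-\theta\|\le C_0r,\quad\|\hat q\|\le C'r^2.
\end{equation}
On each of the $2^p$ orthants for $\theta'$ this is a convex program. Every $d$ in the ball belongs to a feasible pair. Conversely, every feasible pair has $R(x+d,y+u,\theta')=\pi+O(r^2)$ by \eqref{eq:taylor}. Lemma~\ref{lem:stable} then gives $y(x+d,\pi)=y+u+O(r^2)$, so
\[
\hat\mu=\Phi_\pi(x+d)-\Phi_\pi(x)+O(r^2).
\]
These two facts prove \eqref{eq:model}.
\end{proof}

\section{Analysis on the outer loop}\label{app:outer}
The parameters \eqref{eq:par} satisfy
\begin{equation}\label{eq:facts}
4\le\Lambda\le2^{\bar p},\qquad\frac1{\Lambda r}\le\Lambda^J\le\frac1r,\qquad 2^J\le r^{-1/2},\qquad a_{j-1}-\frac{a_j}2=\frac{\alpha_j}{2c_*}.
\end{equation}
Every state arises from one \textsc{Solve} and at most one \textsc{Transport} per scale. Its perturbation therefore satisfies
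\begin{equation}\label{eq:small}
\|v\|\le3\alpha_J,\qquad\|\pi\|\le C2^Jr^2\le r.
\end{equation}

The \emph{gross count} $\bar s$ of a call is its final value of $s$ before any discarding. At scale $0$ it is the returned count. By induction, a call at scale $j$ has $\bar s\le\Lambda^j+2\Lambda^{j-1}\le2\Lambda^j$. It has at most $2^p$ stuck children and at most $\Lambda+1$ moved children, so it terminates. Its current point $x'$ is always within $\bar sr$ of $x$. It returns either the point $x$ with count $0$, or a count of at least $2^j$.

\subsection{Descent}
\begin{lemma}\label{lem:descent}
If a call at scale $j$, whose input state lies at $x$ and has perturbation $\pi$, returns $(x',s)$, then
\[
\Phi_\pi(x')-\Phi_\pi(x)\le-(3-j/J)r^2s.
\]
Algorithm~\ref{alg:main} has $O(1/r)$ epochs.
\end{lemma}

\begin{proof}
For $j=0$ this is \eqref{eq:model}. Let $j\ge1$. A child that returns count zero does not move the point. Any other child returns $s'\ge2^{j-1}$ and has a perturbation $\pi'$ with $\|\pi'-\pi\|\le Ca_j$. By Lemma~\ref{lem:stable}, replacing $\Phi_{\pi'}$ by $\Phi_\pi$ in its descent inequality costs at most $Ca_j$. For small $c_*$ this is at most $r^2s'/J$. Summing over the children proves the inequality. If the call discards its steps, both sides vanish.

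An epoch that is not the last has $s\ge\Lambda^J\ge2^J$ and $\|\pi\|\le\alpha_J$. It decreases $\Phi$ by at least $2r^2s-C\alpha_J\ge r^2s\ge r/\Lambda$. The initial gap is at most $M$.
\end{proof}

All points of an epoch lie within $\sum_j2\Lambda^jr=O(1)$ of its start. So $\|x\|=O(1/r)$ throughout, and with \eqref{eq:small} the hypotheses of Lemma~\ref{lem:sub} hold at each successive call.

\subsection{Correctness of the output}
\begin{lemma}\label{lem:correct}
The output of Algorithm~\ref{alg:main} satisfies \eqref{eq:cert} for a constant $C_2\ge1$.
\end{lemma}

\begin{proof}
Consider a transport at scale $j$ from $\sigma$ to $\sigma'$ with shift $h=a_j\varsigma/2$. By Lemma~\ref{lem:stable}, $\|\sigma'-\sigma\|\le C\Lambda^jr$. Since $W$ is bounded and Lipschitz,
\begin{equation}\label{eq:drift}
\|\Delta(\sigma')-\Delta(\sigma)-h\|\le C\alpha_j+C\|v\|\Lambda^jr\le C\alpha_j.
\end{equation}
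The last step uses \eqref{eq:small} and $\alpha_J\Lambda^jr=\alpha_j2^{J-j}\Lambda^jr\le\alpha_j\Lambda^Jr\le\alpha_j$. The same bound shows that $\textsc{Offset}(\cdot,\alpha_j)$ has error $O(\alpha_j)$.

We claim that the call selected at scale $j$ is stuck and that its input satisfies $\|\Delta(\sigma)\|_\infty\le a_j$. At scale $J$ this holds because $\|\Delta(\sigma)\|\le C\alpha_J\le a_J$. Suppose it holds at scale $j\ge1$. Choose $\varsigma$ with signs opposite to those of $\Delta(\sigma)$, so that $\|\Delta(\sigma)+a_j\varsigma/2\|_\infty\le a_j/2$. By \eqref{eq:drift}, the offset of the witness for $\varsigma$ has sup norm at most $a_j/2+C\alpha_j$. The witness actually selected satisfies the same bound with a larger $C$. By \eqref{eq:facts}, this is at most $a_{j-1}$ when $c_*$ is small. Witnesses are stuck by definition, so the claim follows.

At scale $0$ we have $\hat\mu>-(C_1+3)r^2$ and $\|\Delta(\sigma)\|=O(r^2)$. Combine \eqref{eq:model} with Lemma~\ref{lem:offset}.
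\end{proof}

\subsection{Size of the recursion}
Multiplying the maximal numbers of children over the scales would give a wrong exponent. We instead charge moved children to the progress that they make.

\begin{lemma}\label{lem:count}
In one epoch, let $n_j$ be the number of calls at scale $j$ and let $Q_j$ be the sum of their squared gross counts. Then
\[
n_j\le CJ\,2^{\bar p(J-j)},\qquad Q_j\le4\Lambda^{J+j}+CJ^22^{\bar pJ}.
\]
\end{lemma}

\begin{proof}
Put $\beta=2^{\bar p}$ and let $P_j$ be the sum of the gross counts at scale $j$. This is also the sum of the counts returned at scale $j-1$. A moved call at scale $j-1$ returns at least $\Lambda^{j-1}$. There are at most $\beta n_j$ stuck calls at that scale, and each discards fewer than $2^{j-1}$ steps. Therefore
\[
n_{j-1}\le\beta n_j+P_j/\Lambda^{j-1},\qquad P_{j-1}\le P_j+2^{j-1}\beta n_j.
\]
Set $X_j=n_j/\beta^{J-j}$ and $Y_j=P_j/(\Lambda^j\beta^{J-j})$. Since $4\le\Lambda\le\beta$,
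\[
X_{j-1}\le X_j+Y_j,\qquad Y_{j-1}\le Y_j+2^{1-j}X_j.
\]
It follows that
\[
X_{j-1}+(j-1)Y_{j-1}\le\big(1+(j-1)2^{1-j}\big)(X_j+jY_j).
\]
The product of these factors is at most $\exp(\sum_{i\ge0}i2^{-i})=\exp(2)$. As $X_J=1$ and $Y_J\le2$, the bound on $n_j$ follows.

For $Q_j$, assign each call at scale $j$ to the nearest discarding call among itself and its ancestors, if there is one. The gross counts assigned to a discarding call at scale $i$ sum to less than $2^i$, so their squares sum to at most $4^i$. The unassigned gross counts sum to at most $2\Lambda^J$, and each is at most $2\Lambda^j$. Thus $Q_j\le4\Lambda^{J+j}+\sum_{i\ge j}4^in_i$. Now use the first bound and $\beta\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $r=c\epsilon$ with $c\le1/(4C_2)$. By \eqref{eq:cert}, the function $d\mapsto\Phi(x+d)+2C_2\|d\|^2$ is larger on the sphere $\|d\|=r$ than at zero. Its minimizer $\hat d$ over the ball is therefore interior. Hence $-4C_2\hat d$ is a Fr\'echet subgradient of $\Phi$ at $x+\hat d$, and its norm is at most $\epsilon$.

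A call at scale $j\ge1$ makes $O(1)$ transports. By Lemma~\ref{lem:sub}, each costs $\tO(1+\bar s^2/(4^jr^2))$ lower-level samples. By Lemma~\ref{lem:count} and $\Lambda\ge4$, one epoch costs
\[
\tO\Big(\alpha_J^{-2}+n_0r^{-2}+\sum_{j=1}^J\Big(n_j+\frac{Q_j}{4^jr^2}\Big)\Big)=\tO\big(r^{-4}4^{-J}+r^{-2}2^{\bar pJ}\big)
\]
lower-level samples. There are $O(1/r)$ epochs, and $2^J=\Theta(r^{-\kappa})$. The final selection costs $\tO(r^{-4})$, which is absorbed because $\kappa\le1/2$. This proves the bound on $N_g$.

MOS uses $\tO(n_0r^{-2})$ upper-level samples per epoch. In MOS-VR, the two states of a transport are within $C(\bar s+1)r$ of each other, so the gradient difference costs $\tO(1+\bar s^2)$ samples. One epoch then costs
\[
\tO\Big(r^{-2}+\sum_j(n_j+Q_j)\Big)=\tO(r^{-2}+2^{\bar pJ}).
\]
Multiplying by $O(1/r)$ gives both bounds on $N_f$.

Until an estimate first misses its tolerance, the number of estimates is bounded by a fixed polynomial $K(1/r)$. Give each estimate conditional failure probability $\delta/K(1/r)$ and take a union bound. Stopping the algorithm when it exceeds the stated budgets makes the sample bounds deterministic.
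\end{proof}

\section{Analysis on the lower bounds}\label{app:lower}
In this section constants depend only on $p$, and $\gamma>0$ is small. At the end we take $\gamma$ to be a large constant multiple of $\epsilon$. The instances are random. An algorithm that succeeds with probability $2/3$ on each instance also does so on average.

\subsection{A chain with removable links}
We use the following facts from \cite[Lemmas 1--3 and 6, and the proof of Lemma 5]{carmon}. There is a smooth function $\varphi:\R^2\to\R$, bounded with bounded derivatives of each order, such that $\varphi(s,t)=0$ for $|s|\le1/2$ and the following holds. For orthonormal vectors $u_1,\dots,u_T$, put $R_0=230\sqrt T$, $w_0=1$ and
\[
w_t(\bar x)=\frac{\langle u_t,\bar x\rangle}{\sqrt{1+\|\bar x\|^2/R_0^2}},\qquad
U(\bar x)=\sum_{t=1}^T\varphi(w_{t-1},w_t)+\frac{\|\bar x\|^2}{10}.
\]
Then $\|\nabla^2U\|\le C$, the derivatives of $w=(w_1,\dots,w_T)$ of orders $1$ to $3$ are bounded by $C$, and
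\begin{equation}\label{eq:chain}
|w_T(\bar x)|<1\quad\Longrightarrow\quad\|\nabla U(\bar x)\|\ge1/2.
\end{equation}
Clearly $U(0)-\inf U\le CT$. We take $\bar x\in(\R^d)^T$ and draw the $u_t$ independently, with $u_t$ uniform on the unit sphere of the $t$-th block.

Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Following the idea of the smooth progress indicators in \cite{arjevani}, put
\[
Z_t^a(w)=\psi\Big(2\sum_{i\ge t}\big(1-\psi(w_i/a)\big)\Big),\qquad a\in\{1/32,1/16\}.
\]
This equals $1$ if $|w_i|\le a$ for all $i\ge t$, and $0$ if $|w_i|\ge2a$ for some $i\ge t$. Its derivatives of orders up to $3$ are bounded independently of $T$. Indeed, the inner sum $S$ satisfies $\|\nabla S\|^2\le CS$, because its summands are nonnegative and have bounded second derivatives. Its higher derivatives are diagonal tensors with bounded entries, and only the region $S\le1$ matters.

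For $0<\rho\le1/32$ define the following functions of $\bar x$:
\[
\beta_t=Z_t^{1/32}(w)\,\psi(w_t/\rho)\,[\varphi(w_{t-1},w_t)-\varphi(w_{t-1},0)],\qquad
\chi_t=\big(1-\psi(4w_{t-1})\big)Z_t^{1/16}(w).
\]

\begin{lemma}\label{lem:links}
1. The supports of the $\chi_t$ are disjoint, and $\chi_t=1$ on the support of $\beta_t$. For $0\le k\le3$ we have $\|\nabla^k\chi_t\|\le C$ and $\|\nabla^k\beta_t\|\le C\rho^{1-k}$.

\noindent 2. Suppose $|w_i(\bar x)|<\rho$ for all $i\ge t$. Near $\bar x$ we have $\chi_i=\beta_i=0$ for $i>t$. Moreover, near $\bar x$ the functions $U-\beta_t$, $\chi_i$ for $i\le t$, and $\beta_i$ for $i<t$ are unchanged when any of $u_t,\dots,u_T$ are replaced by zero.
\end{lemma}

\begin{proof}
On the support of $\chi_t$ we have $|w_{t-1}|\ge1/4$ and $|w_i|\le1/8$ for $i\ge t$. On the support of $\beta_t$ we have $|w_{t-1}|\ge1/2$ and $|w_i|\le1/16$ for $i\ge t$. The bracket in $\beta_t$ is $O(\rho)$ on its support, and the product rule gives the derivative bounds.

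In part 2, the terms $\varphi(w_{i-1},w_i)$, $\beta_i$ and $\chi_i$ vanish for $i>t$, since $|w_{i-1}|<\rho$. Also $\beta_t=\varphi(w_{t-1},w_t)-\varphi(w_{t-1},0)$, which cancels the only remaining dependence of $U$ on $w_t$. The functions $Z_i^a$ do not depend on coordinates smaller than $\rho$ in absolute value.
\end{proof}

\subsection{The hard instances}
Let $T=\lceil1/\gamma\rceil$ and $\rho=c_1\gamma$. Draw $\tau_1,\dots,\tau_T$ independently and uniformly from $[-1,1]^p$. The variables are $x=(\bar x,z)$ with $z\in\R^p$, and $y=(y',y'',y_0)\in\R^p\times\R^p\times\R$. The $p$ constraints are $y'\ge0$.

Let $\sat$ be smooth, odd and nondecreasing, equal to the identity on $[-3,3]$ and constant on $[4,\infty)$. It acts on vectors componentwise. Define
\[
\tau(\bar x)=\sum_t\chi_t\tau_t,\qquad
K_t(x)=\gamma\beta_t\prod_{i=1}^p\psi\Big(\frac{z_i-\tau_{t,i}}\gamma\Big),\qquad K=\sum_tK_t.
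\]
Since $|\partial_{z_i}K|\le C\rho$, we can fix $c_1$ so that $|\partial_{z_i}K|\le\gamma/2$. Then $\|\nabla^kK_t\|\le C\gamma^{2-k}$ for $0\le k\le3$, and the same holds for $K$. Put
\begin{align*}
F_0&=\gamma\Big(U-\sum_t\beta_t\Big)+\gamma\sum_i(|z_i|-2)_+^2+\sum_i(2y_i'-y_i'')+y_0,\\
G_0&=\tfrac12\|y\|^2-\gamma\big\langle\sat(y')+\sat(y''),\ \sat(z)-\tau(\bar x)\big\rangle.
\end{align*}
The missing links $K$ can be restored at either level:
\[
\textbf{(U)}\quad F=F_0+K,\quad G=G_0;\qquad\qquad
\textbf{(L)}\quad F=F_0,\quad G=G_0-\gamma\sat(y_0/\gamma)K.
\]
A seed consists of independent variables $\xi_t\sim N(0,I_p)$ and $\omega_t\sim\mathrm{Bernoulli}(\gamma^2)$ for $t\le T$. The sampled functions are obtained by the replacements
\[
\tau(\bar x)\ \to\ \sum_t\chi_t(\tau_t+\xi_t/\gamma),\qquad K\ \to\ \sum_t\omega_tK_t/\gamma^2.
\]
The centers $\tau_t$ inside $K_t$ are not perturbed.

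\begin{lemma}\label{lem:instance}
There is $M_p$ such that, for $M\ge M_p$ and small $\gamma$, instance (U) satisfies Assumptions~\ref{as:smooth}--\ref{as:oracle} and instance (L) satisfies Assumptions~\ref{as:smooth}--\ref{as:VR}. In both, for a small constant $c$, no point with $|w_T|<1$ is Goldstein $c\gamma$-stationary.
\end{lemma}

\begin{proof}
The gradient of $F$ is $O(1)$-Lipschitz, and $\nabla_yF$ is constant. The derivatives of $G_0-\frac12\|y\|^2$ of orders up to $3$ are $O(\gamma)$. The $k$-th derivative of $\gamma\sat(y_0/\gamma)K$ is $O(\gamma^{3-k})$. So $G$ has the required smoothness and is $1/2$-strongly convex in $y$.

The samples are unbiased, and at any point at most one index $t$ contributes to the noise. The Gaussian noise has gradient and Hessian of norm $O(\|\xi_t\|)$. The Bernoulli factor has variance at most $\gamma^{-2}$. In (U) it multiplies a function with gradient $O(\gamma)$. In (L) it multiplies a function with gradient and Hessian $O(\gamma)$. All variances are therefore bounded. The Hessian of $g$ is also bounded in mean square, and integration along segments gives the averaged Lipschitz condition. In (L) the upper oracle is exact.

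Put $h=\gamma(\sat(z)-\tau(\bar x))$. The KKT conditions give $y'=h_+$ and $y''=h$, with multiplier $h_-=O(\gamma)$. They give $y_0=0$ in (U) and $y_0=K$ in (L). The constraint gradients are orthonormal. In both instances
\begin{equation}\label{eq:Phi}
\Phi=\gamma U+\gamma\|\sat(z)-\tau(\bar x)\|_1+\gamma\sum_i(|z_i|-2)_+^2+\sum_t(K_t-\gamma\beta_t).
\end{equation}
The initial gap is $O(\gamma T)=O(1)$. This verifies the assumptions.

Now fix $x$ with $|w_T|<1$ and consider a ball of radius $c'\gamma$ around it, where $c'$ is small. It suffices to find one unit direction along which the derivative of $\Phi$ is at most $-c''\gamma$ at every point of differentiability in this ball.

\emph{Case 1: $|z_i-\tau_i(\bar x)|\ge\gamma/2$ for some $i$,} where $\tau_i(\bar x)$ denotes a coordinate of $\tau(\bar x)$. By symmetry suppose the difference is positive. It stays positive in the ball. Since $|\tau_i(\bar x)|\le1$, so does $\sat(z_i)-\tau_i(\bar x)$. Throughout the ball,
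\[
\partial_{z_i}\Phi=\gamma\sat'(z_i)+2\gamma(z_i-2)_++\partial_{z_i}K\ge\gamma/2.
\]

\emph{Case 2: $\|z-\tau(\bar x)\|_\infty<\gamma/2$.} This norm stays below $\gamma$ in the ball. Wherever $\beta_t\ne0$ we have $\tau(\bar x)=\tau_t$, and hence $K_t=\gamma\beta_t$. So \eqref{eq:Phi} reduces to $\gamma U+\gamma\|z-\tau(\bar x)\|_1$ in the ball. Let $\nu=-\nabla U/\|\nabla U\|$ and consider the direction $(\nu,\nabla\tau\,\nu)$, with $\nabla U$ and the Jacobian $\nabla\tau$ evaluated at the center. Its norm is $O(1)$. Both $\nabla U$ and $\nabla\tau$ are Lipschitz, so by \eqref{eq:chain} the derivative along it is at most $-\gamma/2+O(\gamma^2)$.
\end{proof}

\subsection{The cost of passing the gates}
Call a query a \emph{probe} if it goes to the level that contains $K$. Let $N$ be the budget for probes. Thus $N=N_f$ in (U) and $N=N_g$ in (L).

\begin{lemma}\label{lem:gates}
For sufficiently large $d$, the output of any algorithm satisfies
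\[
\mathbb P(|w_T|\ge1)\le\frac1{12}+\frac{8N}T\,\gamma^2\,(2\gamma)^p\Big(1+\gamma\sqrt{1+4N_g/T}\Big)^p.
\]
\end{lemma}

\begin{proof}
Condition on the internal randomness of the algorithm.

\emph{An ideal oracle.} The ideal oracle keeps a counter $t$, initially $1$. If $t\le T$, a probe \emph{opens gate $t$} when $\|z-\tau_t\|_\infty\le2\gamma$ and its seed has $\omega_t=1$. In that case the counter increases by one. The oracle then answers the query using the instance in which $u_i=0$ for all indices $i$ at least as large as the updated counter.

Suppose a query arrives when the counter is $t$ and satisfies $|w_i|<\rho$ for all $i\ge t$. Then the ideal and true answers agree. If the query does not open the gate, $\omega_tK_t$ makes no contribution near the query point, and Lemma~\ref{lem:links} applies. If it opens the gate, $u_t$ is retained, and the later vectors are irrelevant by the same lemma and the formula for $\beta_t$ in its proof.

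In the ideal experiment, a point chosen while the counter is at most $i$ is chosen without using $u_i$. By Chebyshev's inequality it has $|w_i|\ge\rho$ with probability at most $R_0^2/(d\rho^2)$. Take $d\ge12T(N_f+N_g+1)R_0^2/\rho^2$, and apply a union bound over $i$, the queries and the output. Except with probability $1/12$, the two experiments coincide, and the output can have $|w_T|\ge1$ only if all $T$ gates were opened. From now on we work in the ideal experiment.

\emph{Locating one center.} Let $\tau$ be uniform on $[-1,1]^p$, and let $\hat z$ be any randomized estimator based on $k\ge1$ independent observations of $\tau+\xi/\gamma$. The sample mean is sufficient. Its error has the Gaussian density $\phi$ with covariance $I/(k\gamma^2)$. For each value $o$ of the mean, the values of $\tau$ within sup distance $2\gamma$ of $\hat z$ have volume at most $(4\gamma)^p$. Therefore
\begin{equation}\label{eq:guess}
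\mathbb P(\|\hat z-\tau\|_\infty\le2\gamma)\le2^{-p}(4\gamma)^p\int\sup_{\tau\in[-1,1]^p}\phi(o-\tau)\,do\le(2\gamma)^p(1+\gamma\sqrt k)^p.
\end{equation}
Here the integral is a product of $p$ factors, each equal to $1+2\gamma\sqrt{k/(2\pi)}$.

\emph{One gate.} Phase $t$ consists of the queries that arrive while the counter equals $t$. Call gate $t$ \emph{cheap} if it is opened and its phase contains at most $4N/T$ probes and at most $4N_g/T$ lower-level queries.

Consider the modified experiment in which the counter is never allowed to pass $t$. It makes the same queries as the ideal one, up to and including the probe that opens gate $t$. Before the counter reaches $t$, no answer involves $\tau_t$, or $\xi_t$ or $\omega_t$ of any seed. Afterward $u_t=0$, so $K_t=0$. The answers then involve these variables only through $\tau_t+\xi_t/\gamma$ for the lower-level seeds queried. List these seeds in the order of their first use after the counter reaches $t$. This gives independent Gaussian observations of $\tau_t$, at most one of which precedes phase $t$.

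Consequently, a probe of phase $t$ made within the two budgets chooses $z$ from at most $1+4N_g/T$ such observations and from independent randomness. Its point and its seed index are independent of the variables $\omega_t$ of all seeds. By \eqref{eq:guess} and a union bound over the first $\lfloor4N/T\rfloor$ probes of the phase,
\[
\mathbb P(\text{gate $t$ is cheap})\le\frac{4N}T\,\gamma^2(2\gamma)^p\Big(1+\gamma\sqrt{1+4N_g/T}\Big)^p.
\]

\emph{All gates.} Each of the two budgets is exceeded in at most $T/4$ phases. If all gates are opened, at least $T/2$ of them are therefore cheap. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $\gamma=C\epsilon$ with $C$ large, and enlarge $M_p$ if necessary to cover the simpler instances below.

\emph{The bound $N_g\ge c\epsilon^{-4}$.} Remove $\bar x$, $U$ and the $\beta_t$ from $F_0$ and $G_0$. Replace $\tau(\bar x)$ by the constant $\tau=\pm(\gamma,0,\dots,0)$, sampled as $\tau+\xi/\gamma$. All five assumptions hold. Case 1 of Lemma~\ref{lem:instance} shows that a Goldstein $\epsilon$-stationary point has $\|z-\tau\|_\infty<\gamma/2$, so it identifies the sign. The upper oracle does not depend on the sign, and each new lower-level seed contributes Kullback--Leibler divergence at most $2\gamma^4$. Success with probability $2/3$ and Pinsker's inequality give $2\gamma^4N_g\ge2/9$.

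\emph{The bounds that depend on $p$.} Since $N_g\ge c\gamma^{-4}$ and $T=\lceil1/\gamma\rceil$,
\[
1+\gamma\sqrt{1+4N_g/T}\le C\gamma^{3/2}\sqrt{N_g}.
\]
By Lemmas~\ref{lem:instance} and~\ref{lem:gates}, success with probability $2/3$ requires
\[
\gamma^3N\,(\gamma^5N_g)^{p/2}\ge c.
\]
In instance (L) we have $N=N_g$, so $N_g\ge c\epsilon^{-(5p+6)/(p+2)}$. Together with the previous bound this gives $N_g\ge c\epsilon^{-b_p}$. In instance (U) we have $N=N_f$, which gives the product bound in \eqref{eq:low2}.

\emph{The bounds on $N_f$ alone.} We include the scaling argument of \cite{arjevani}, so that these bounds hold in the same query model. Take $G=\frac12\|y\|^2$ on $\R^p$ with the constraints $y\ge0$. For $\lambda\in\{1,\gamma\}$ put $\rho=1/32$, $T=\lceil1/(\gamma\lambda)\rceil$ and
\[
F=\gamma\lambda\,U(x/\lambda),\qquad f=F+\gamma\lambda\sum_t(\omega_t/\gamma^2-1)\,\beta_t(x/\lambda).
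\]
The initial gap, the Hessian of $F$ and the variance are $O(1)$. For $\lambda=1$ the Hessian of $f$ is bounded in mean square, so Assumption~\ref{as:VR} holds as well. By \eqref{eq:chain} and smoothness, a Goldstein $\epsilon$-stationary point has $|w_T(x/\lambda)|\ge1$.

Repeat the proof of Lemma~\ref{lem:gates}, with gate $t$ opened by any upper-level query whose seed has $\omega_t=1$. Then the factor from \eqref{eq:guess} is absent, and the success probability is at most $1/12+8N_f\gamma^2/T$. Hence $N_f\ge c\gamma^{-3}/\lambda$. The choices $\lambda=1$ and $\lambda=\gamma$ give the first bounds in \eqref{eq:low1} and \eqref{eq:low2}. \qed

\begin{thebibliography}{99}
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
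\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{gu} Z.~Gu, Q.~Wu and J.~Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
\bibitem{jiang} L.~Jiang, Q.~Xiao, V.~M. Tenorio, F.~Real-Rojas, A.~Marques and T.~Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. arXiv:2406.10148, 2024.
\bibitem{kojima} M.~Kojima. Strongly stable stationary solutions in nonlinear programs. In \emph{Analysis and Computation of Fixed Points}. Academic Press, 1980.
\bibitem{kornowski} G.~Kornowski, S.~Padmanabhan, K.~Wang, Z.~Zhang and S.~Sra. First-order methods for linearly constrained bilevel optimization. \emph{NeurIPS}, 2024.
\bibitem{kwon} J.~Kwon, D.~Kwon, S.~Wright and R.~Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. \emph{ICLR}, 2024.
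\bibitem{marcotte} P.~Marcotte, G.~Savard and D.~L. Zhu. A trust region algorithm for nonlinear bilevel programming. \emph{Operations Research Letters}, 29, 2001.
\bibitem{minsker} S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 21, 2015.
\bibitem{sarah} L.~M. Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{nie} H.~Nie, J.~Li and Z.~Wen. An augmented Lagrangian value function method for lower-level constrained stochastic bilevel optimization. arXiv:2509.24249, 2025.
\bibitem{pan} L.~Pan and J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem{phan} C.~Phan and K.~Wang. Bridging constraints and stochasticity: A fully first-order method for stochastic bilevel optimization with linear constraints. arXiv:2511.09845, 2025.
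\bibitem{robinson} S.~M. Robinson. Strongly regular generalized equations. \emph{Mathematics of Operations Research}, 5, 1980.
\bibitem{scholtes} S.~Scholtes and M.~St\"ohr. Exact penalization of mathematical programs with equilibrium constraints. \emph{SIAM Journal on Control and Optimization}, 37, 1999.
\bibitem{shen} Y.~Shen, Y.~He, W.~Wang and Q.~Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.
\bibitem{yao} W.~Yao, C.~Yu, S.~Zeng and J.~Zhang. Constrained bi-level optimization: Proximal Lagrangian value function approach and Hessian-free algorithm. arXiv:2401.16164, 2024.
\bibitem{zhang} J.~Zhang and L.~Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. \emph{Mathematical Programming}, 195, 2022.
\end{thebibliography}

\end{document}
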